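# The Limits of Universality in Adaptive Experiments: When One Parameter Balances All Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin and Russo found that when an experiment ends by deploying a single arm, sampling costs affect the asymptotically efficient design through just one number, the exploitation rate. This paper determines how far that universality extends. We let the experiment deploy a mix of arms from an arbitrary polytope. We ask how closely any family of algorithms with one parameter, tuned continuously to the costs, can match the optimal large-population cost over all instances and costs. For Gaussian outcomes there are three cases. The best ratio is $1$ if the polytope is simple and defined by quotas on individual arms. It is exactly $4-2\sqrt2\approx1.17$ for every other quota polytope, including selection of the best $m$ of $K$ arms with $2\le m\le K-2$. It is at least $2$ for all remaining polytopes. The characterization of ratio $1$ holds in every regular one-parameter exponential family. With $k$ parameters, the Gaussian ratio lies between $w/(k+1)$ and $w$, where $w$ is the largest number of shares that change along an edge of the polytope. Finally, in Gaussian linear bandits with an intercept and distinct arms, one parameter suffices only if the model places no restriction on the means.

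**Keywords:** multi-armed bandits, best-arm identification, sampling costs, information balance, universality

## 1. Introduction

Adaptive experiments are run for different purposes. Some aim to keep regret low, as in Lai and Robbins (1985), and others aim to reach a decision quickly, as in Garivier and Kaufmann (2016). Qin and Russo, in an extended abstract and then in full (Qin and Russo, 2024), placed both aims in one model with arbitrary costs. Their central finding is that costs barely affect the form of an efficient design. Costs determine the fraction of measurements given to the best arm. The remaining effort is divided so that evidence against all other arms accumulates at the same rate.

This finding lets one algorithm with one dial serve users with very different objectives. It was obtained for experiments that give a single treatment to everyone. In practice a treatment may have limited supply, several treatments may be selected, or deployment may have to respect a budget. The arms may also be linked by a regression model. We ask which of these problems still admit a single dial, and how much is lost in those that do not.

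There are $K$ arms with unknown means $\theta=(\theta_1,\dots,\theta_K)$. Outcomes are independent draws from a regular one-parameter exponential family, parameterized by its mean in an open interval $\mathcal I$. Throughout, *Gaussian* means Gaussian with a known common variance. A *mix* is a probability vector $x$ that gives the share of the population assigned to each arm, and the admissible mixes form a polytope $P$. Let $\Theta$ be the set of $\theta\in\mathcal I^K$ for which $x\cdot\theta$ has a unique maximizer $x^*(\theta)$ over $P$.

The population has size $T$. An algorithm measures arms $I_0,I_1,\dots$ adaptively, stops at a time $\tau\le T$, and deploys a vertex $\hat x$ of $P$. Following Qin and Russo, its total cost is

$$\mathrm{Cost}_\theta(T,\mathtt{Alg})=\mathbb E_\theta\Big[\sum_{t=0}^{\tau-1}C_{I_t}(\theta)+(T-\tau)\Delta_{\hat x}(\theta)\Big].$$

We make two assumptions. The first is theirs, and the second removes arms that cannot affect the decision.

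**Assumption 1** *For every $\theta\in\Theta$, all $C_i(\theta)$ are positive, $\Delta_{x^*(\theta)}(\theta)=0$, and $\Delta_x(\theta)>0$ for every other vertex $x$.*

**Assumption 2** *No arm has the same share in every mix of $P$.*

We call $P$ a *quota polytope* if, for some bounds $\underline x$ and $\overline x$,

$$P=\Big\{x:\ \sum_i x_i=1,\quad \underline x_i\le x_i\le\overline x_i\ \text{ for all } i\Big\}.$$

A polytope is *simple* if each vertex lies on exactly $\dim P$ edges. A quota polytope fails to be simple only when some vertex has every share at a bound, with at least two at upper bounds and at least two at lower bounds. The *width* $w\ge2$ of $P$ is the largest number of coordinates in which two adjacent vertices differ.

**Example 1 (Deployment constraints)**

- *(Best arm)* The whole simplex is a simple quota polytope. This is the model of Qin and Russo. The costs $C_i(\theta)=\gamma+\max_j\theta_j-\theta_i$ trade regret against speed as $\gamma>0$ varies.
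- *(Limited supply)* If no arm can serve more than 40% of the population, the best three arms receive 40%, 40% and 20%. This quota polytope is also simple.
- *(Top $m$)* The quotas $x_i\le1/m$ select the best $m$ arms. This polytope is not simple when $2\le m\le K-2$.
- *(Subgroups and rankings)* Choosing a best arm in each of several subgroups gives a product of simplices. Awarding $K$ distinct shares by rank gives a permutohedron. Both are simple with $w=2$. Neither is a quota polytope when $K\ge4$.
- *(Budget)* Suppose $K\ge3$ arms have distinct prices, and average spending is capped strictly between the lowest and highest price. Then $w=3$.

## 2. Contributions and presentation of the main results

**The price of having few parameters.** At a given instance, within-experiment costs enter only through the vector $c=(C_1(\theta),\dots,C_K(\theta))\in(0,\infty)^K$. We fix any $\Delta$ satisfying Assumption 1; no result depends on this choice.

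An algorithm is *uniformly good* if its cost is $o(T^a)$ for all $a>0$ and $\theta\in\Theta$. This is equivalent to the same condition on $\mathbb E_\theta\tau+T\,\mathbb P_\theta(\hat x\ne x^*(\theta))$, so it does not depend on the costs. Define

$$\mathrm{NCost}_\theta(\mathtt{Alg};c)=\limsup_{T\to\infty}\frac{\mathrm{Cost}_\theta(T,\mathtt{Alg})}{\log T},\qquad \mathrm{NC}^*_\theta(c)=\inf_{\mathtt{Alg}\text{ uniformly good}}\mathrm{NCost}_\theta(\mathtt{Alg};c).$$

A *$k$-parameter family* is any collection $(\mathtt{Alg}_\beta)_{\beta\in\mathbb R^k}$ of uniformly good algorithms. A *tuning rule* is a continuous map $c\mapsto\beta(c)$ from $(0,\infty)^K$ to $\mathbb R^k$. As in the universality theorem of Qin and Russo, the tuning may depend on the true instance. The price of having $k$ parameters is

$$\rho_k=\inf_{\text{families}}\ \sup_{\theta\in\Theta}\ \inf_{\text{tuning rules}}\ \sup_{c}\ \frac{\mathrm{NCost}_\theta(\mathtt{Alg}_{\beta(c)};c)}{\mathrm{NC}^*_\theta(c)}.$$

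Some regularity is necessary, because the digits of one real number can encode all of $c$. We require continuity of the tuning rule only. The algorithms may depend on $\beta$ in any way. In this language, universality is the statement that $\rho_1=1$.

**One parameter: a trichotomy.** The main theorem identifies every polytope for which universality holds. It also identifies the smallest amount by which universality can fail.

**Theorem 1** *Suppose that outcomes are Gaussian.*

*(a) If $P$ is a simple quota polytope, then $\rho_1=1$.*

*(b) If $P$ is a quota polytope that is not simple, then $\rho_1=4-2\sqrt2$.*

*(c) If $P$ is not a quota polytope, then $\rho_1\ge2$, with equality if $w=2$.*

*Part (a) and the lower bounds in (b) and (c) hold for every exponential family. Thus, in every family, $\rho_1=1$ if and only if $P$ is a simple quota polytope.*

Explicit families attain all upper bounds in this paper. In case (a), the parameter is the fraction of measurements given to the *marginal* arm, which absorbs the population left over after the other quotas are met. Under the 40% caps, this is the third-best arm. The parameter looks like an exploitation rate in the original model because there the best arm is also the marginal one.

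In case (b), one parameter comes within 17.2% of the optimum for all instances and costs, however many arms there are. In case (c) with $w=2$, one parameter gives no better worst-case guarantee than none, as the next theorem shows.

**Several parameters.** The width governs how well any fixed number of parameters can do.

**Theorem 2** *For Gaussian outcomes and every $k\ge0$,*

$$\frac{w}{k+1}\le\rho_k\le w,$$

*so $\rho_0=w$. Moreover, $\rho_k\ge2$ whenever $k\le w-2$. If $P$ is a segment and $k+1$ divides $w$, then $\rho_k=w/(k+1)$. The lower bounds hold for every exponential family.*

Suppose $P$ is defined by quotas and $r$ further linear constraints. The shares that vary along an edge obey at most $r+1$ equations and have one degree of freedom, so $w\le r+2$. For Gaussian outcomes, a single untuned algorithm is then within a factor $r+2$ of optimal for all costs. This includes every tradeoff between regret and speed.

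Polytopes of width two are known as generalized permutohedra (Postnikov et al., 2008). Each vertex $x$ of such a polytope has a *comparison graph* $G(x)$ on the arms. It has an arc $i\to j$ when an edge leaving $x$ moves population from arm $i$ to arm $j$. The mix $x$ is uniquely optimal exactly when $\theta_i>\theta_j$ on every arc. Let $\nu$ be the largest number of vertex-disjoint arcs in any $G(x)$.

**Theorem 3** *Suppose that $w=2$, and that each $G(x)$ is a forest or has no directed path of two arcs. In every exponential family, $\rho_k=1$ if and only if $k\ge\nu$. If $P$ is simple and outcomes are Gaussian, then $\rho_k=2$ for every $k<\nu$.*

The hypothesis covers all simple polytopes of width two. It also covers selection of a best basis of a matroid, where edges exchange one element for another (Gelfand et al., 1987). Exact efficiency therefore takes $\min(m,K-m)$ parameters for top-$m$ selection, $\lfloor K/2\rfloor$ for ranking, and one per subgroup in the subgroup problem. In the last two problems, the Gaussian price stays at $2$ until the final parameter is added.

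For Gaussian outcomes, the boundary of exact universality can also be described without tuning rules. Here an *allocation* lists the expected number of measurements of each arm per unit of $\log T$ (see Section 3).

**Proposition 4** *For Gaussian outcomes, consider the allocations that are optimal at $\theta$ for at least one $c$. If $P$ is a simple quota polytope, they lie on a smooth curve for every $\theta$. Otherwise, for some $\theta$, they form a set of Hausdorff dimension at least two.*

**Linear models.** Now let $P$ be the simplex, and suppose that $\theta$ is known to lie in a subspace $V\subseteq\mathbb R^K$. All definitions apply with $\Theta\cap V$ in place of $\Theta$. The *feature* $\phi_i$ of arm $i$ is the linear functional $\theta\mapsto\theta_i$ on $V$.

**Theorem 5** *Suppose that outcomes are Gaussian, $V$ contains the constant vectors, and the features are distinct. Then $\rho_1=1$ if and only if $V=\mathbb R^K$. If $d=\dim V<K$ and every $d$ features are linearly independent, then $\rho_k\ge(d-1)/(k+1)$.*

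A single generic linear relation among the means thus raises the price of one parameter from $1$ to at least $(K-2)/2$.

**Relationship to earlier work.** The reduction of optimal cost to an allocation problem goes back to Chernoff (1959). Chan and Lai (2006) and Kanarios et al. (2024) treat arm-dependent costs. Russo (2020) introduced the exploitation rate and showed that, with equal costs, fixing it at $1/2$ loses at most a factor of two. Theorem 1(a) extends the information balance of that paper and of Qin and Russo.

The closest negative result is due to You et al. (2023). They show that top-two algorithms can be suboptimal for selecting several arms, even with the best tuning parameter. Qin and You (2023) show that information balance does not ensure optimality beyond best-arm identification. Those results concern a particular algorithm or optimality condition, whereas our lower bounds apply to all families.

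On the positive side, Goldberger and Rudi (2026) analyze a top-$m$ allocation indexed by a single threshold. The untuned allocation in Theorem 2 is in the spirit of the gap and width bounds of Chen et al. (2014). Using topology to bound continuous parameterizations is an idea from approximation theory (DeVore et al., 1989).

All our results are first-order statements as $T\to\infty$ at fixed instances. For a general polytope with $w\ge3$, we determine the Gaussian value of $\rho_1$ only within a factor of two.

## 3. From algorithms to allocations

Let $\mathrm{Alt}(\theta)=\{\lambda\in\Theta:x^*(\lambda)\ne x^*(\theta)\}$, and define the feasible allocations $\mathcal N(\theta)$ by

$$\Gamma_\theta(n)=\inf_{\lambda\in\mathrm{Alt}(\theta)}\sum_i n_i\,\mathrm{KL}(\theta_i,\lambda_i),\qquad \mathcal N(\theta)=\{n\in[0,\infty)^K:\Gamma_\theta(n)\ge1\}.$$

The first lemma is of a standard type. Its algorithm combines a pilot stage, as in Kiefer and Sacks (1963), with a split likelihood ratio (Wasserman et al., 2020). It also applies in the setting of Theorem 5.

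**Lemma 6** *(i) For a uniformly good algorithm and $\theta\in\Theta$, either $\mathrm{NCost}_\theta$ is infinite for all $c$, or some $n\in\mathcal N(\theta)$ satisfies $\mathrm{NCost}_\theta\ge c\cdot n$ for all $c$.*

*(ii) For each measurable map $n(\cdot):\Theta\to(0,\infty)^K$, there is a uniformly good algorithm with the following property. If $n(\cdot)$ is continuous at $\theta$ and $n(\theta)\in\mathcal N(\theta)$, then $\mathrm{NCost}_\theta\le c\cdot n(\theta)$ for all $c$.*

*Consequently, $\mathrm{NC}^*_\theta(c)=\inf_{n\in\mathcal N(\theta)}c\cdot n$.*

**Proof.** (i) Let $N_i$ count the measurements of arm $i$. If $\mathbb E_\theta N/\log T$ is unbounded as $T\to\infty$, the first alternative holds. Otherwise, let $n$ be a subsequential limit. For $\lambda\in\mathrm{Alt}(\theta)$, Lemma 1 of Kaufmann et al. (2016) gives

$$\sum_i\mathbb E_\theta[N_i]\,\mathrm{KL}(\theta_i,\lambda_i)\ge \mathrm{kl}\big(\mathbb P_\theta(\hat x=x^*(\theta)),\ \mathbb P_\lambda(\hat x=x^*(\theta))\big),$$

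where $\mathrm{kl}$ is the Bernoulli divergence. Uniform goodness makes the right side at least $(1-o(1))\log T$. Hence $n\in\mathcal N(\theta)$.

(ii) Write $\ell=\log T$. For large $T$, use the following algorithm.

1. Measure each arm $\lceil\sqrt\ell\,\rceil$ times. Let $\tilde\theta$ be the vector of sample means, projected onto $V$ in the linear model. If $\tilde\theta\notin\Theta$, go to step 3.
2. In rounds $s=1,\dots,\lceil2\ell\rceil$, bring the number of new measurements of arm $i$ to $m_i=\lceil s\min(n_i(\tilde\theta),\ell)\rceil$. Stop and deploy $x^*(\tilde\theta)$ if the new data are at least $T$ times as likely under $\tilde\theta$ as under every $\lambda\in\mathrm{Alt}(\tilde\theta)$.
3. Measure each arm $\lceil\ell^2\rceil$ more times. Deploy a vertex that is best for these last sample means.

The length is always $O(\ell^2)$. Step 2 errs only if the likelihood ratio of $\tilde\theta$ to $\theta$ reaches $T$. By Ville's inequality, this has probability at most $1/T$. Step 3 errs with probability $e^{-\Omega(\ell^2)}$. So the algorithm is uniformly good, and its expected deployment cost is $O(1)$.

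Now suppose that $n(\cdot)$ is continuous and feasible at $\theta$. Fix $\epsilon\in(0,1)$ and a small $\delta>0$. Let $\hat\theta$ be the sample means that step 2 would have in round $s=\lceil(1+\epsilon)\ell\rceil$. Except with probability $e^{-\Omega(\sqrt\ell)}$, both $\tilde\theta$ and $\hat\theta$ are within $\delta$ of $\theta$. On this event, $\mathrm{Alt}(\tilde\theta)=\mathrm{Alt}(\theta)$.

If $\xi$ denotes the natural parameter, then

$$\mathrm{KL}(\hat\theta_i,\lambda_i)=\mathrm{KL}(\theta_i,\lambda_i)+\mathrm{KL}(\hat\theta_i,\theta_i)+(\hat\theta_i-\theta_i)\big(\xi(\theta_i)-\xi(\lambda_i)\big).$$

The function $\mathrm{KL}(\theta_i,\cdot)$ is convex in $\xi$ and has a unique zero. Hence $|\xi(\theta_i)-\xi(\lambda_i)|\le B(1+\mathrm{KL}(\theta_i,\lambda_i))$ for a constant $B=B(\theta)$. It follows that

$$\mathrm{KL}(\hat\theta_i,\lambda_i)\ge(1-B\delta)\,\mathrm{KL}(\theta_i,\lambda_i)-B\delta.$$

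The log likelihood ratio in round $s$ is $\sum_i m_i[\mathrm{KL}(\hat\theta_i,\lambda_i)-\mathrm{KL}(\hat\theta_i,\tilde\theta_i)]$. For small $\delta$ and large $T$, it exceeds $\ell$ uniformly over $\mathrm{Alt}(\theta)$. So the algorithm has stopped by round $s$.

The exceptional event adds $o(1)$ to the expected length. Letting $\delta$ and then $\epsilon$ tend to zero proves (ii). Applying (ii) to constant maps gives the final claim. ∎

**The Gaussian form.** Let $E(x)$ be the set of vectors $x-y$, where $y$ is a vertex adjacent to $x$. Then $x^*(\theta)=x$ exactly when $z\cdot\theta>0$ for all $z\in E(x)$.

Changing the Gaussian variance rescales all allocations, so we take it to be $1/2$. Then $\mathrm{KL}(\theta_i,\lambda_i)=(\theta_i-\lambda_i)^2$. Put $v_i=1/n_i$. Minimizing over each half-space $\{z\cdot\lambda\le0\}$ shows that $n\in\mathcal N(\theta)$ if and only if

$$\sum_i z_i^2v_i\le(z\cdot\theta)^2\qquad\text{for all }z\in E(x^*(\theta)).\tag{1}$$

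For an arc $i\to j$, this reads $v_i+v_j\le(\theta_i-\theta_j)^2$. By Assumption 2, every arm appears in some constraint.

**Limit costs.** Let $H(c)$ be the infimum of $c\cdot n$ over some nonempty set of nonnegative vectors. Such a function is continuous on $[0,\infty)^K$. It is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because $c'\ge(1-\epsilon)c$ for all $c'\ge0$ close to $c$.

Call $H$ a *limit cost* if there are instances $\theta^s$ and constants $\gamma_s>0$ such that $\gamma_s\mathrm{NC}^*_{\theta^s}\to H$ pointwise on $(0,\infty)^K$. These functions are concave, so the convergence is uniform on compact subsets of $(0,\infty)^K$ (Rockafellar, 1970, Theorem 10.8).

Call $J\subseteq E(x)$ *exposed* if some vector $h$ has $z\cdot h=0$ on $J$ and $z\cdot h>0$ on $E(x)\setminus J$. Every single edge is exposed.

**Lemma 7** *Let $J\subseteq E(x)$ be nonempty and exposed, and let $\theta\in\mathbb R^K$ satisfy $z\cdot\theta>0$ on $J$. In every exponential family, the following function is a limit cost:*

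$$H_{J,\theta}(c)=\inf\Big\{\sum_i \frac{c_i}{v_i}\ :\ v\in(0,\infty)^K,\ \ \sum_i z_i^2v_i\le(z\cdot\theta)^2\text{ for all }z\in J\Big\}.$$

**Proof.** For Gaussian outcomes, take $\theta^s=\theta+sh$ with $s\to\infty$. The constraints (1) for $z\in J$ do not change. Each of the others eventually holds for any fixed $v$. So $\mathrm{NC}^*_{\theta^s}\to H_{J,\theta}$.

For another family, a diagonal argument shows that it suffices to obtain each Gaussian $\mathrm{NC}^*_\theta$ as a limit cost. Fix a mean $\mu\in\mathcal I$, with variance $\sigma^2$. Mixes sum to one, so $x^*(\mu\mathbf 1+\epsilon\lambda)=x^*(\lambda)$. As $\epsilon\to0$,

$$2\sigma^2\epsilon^{-2}\,\mathrm{KL}(\mu+\epsilon\theta_i,\ \mu+\epsilon\lambda_i)\to(\theta_i-\lambda_i)^2$$

locally uniformly in $\lambda_i$. The left side increases as $\lambda_i$ moves away from $\theta_i$. So for positive $n$, the infimum over $\lambda$ may be restricted to a bounded set. Therefore $g_\epsilon=2\sigma^2\epsilon^{-2}\Gamma_{\mu\mathbf 1+\epsilon\theta}$ converges to the Gaussian function $g=\Gamma_\theta$ on $(0,\infty)^K$. By concavity, the convergence is locally uniform.

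Since $g_\epsilon(n)\le g_\epsilon(n+\delta\mathbf 1)$ for every $\delta>0$, we obtain $\sup_{c\cdot n=1}g_\epsilon(n)\to\sup_{c\cdot n=1}g(n)$. This proves the claim, because $1/\mathrm{NC}^*_\theta(c)=\sup_{c\cdot n=1}\Gamma_\theta(n)$. ∎

All our lower bounds rest on one observation. Cost vectors that receive the same parameter must be served by the same allocation.

**Lemma 8** *Let $H$ be a limit cost that is positive on a compact set $\mathcal C\subset[0,\infty)^K$. Fix $R$ and weights $\omega_1,\dots,\omega_q>0$. Suppose that every continuous map $\mathcal C\to\mathbb R^k$ takes a common value at some points $c^1,\dots,c^q$ with*

$$H\Big(\sum_a\omega_ac^a\Big)\ge R\sum_a\omega_aH(c^a).\tag{2}$$

*Then $\rho_k\ge R$.*

**Proof.** Let $\rho>\rho_k$ and $\delta>0$. Some family has, at each instance $\theta^s$, a tuning rule $\beta_s$ with ratio at most $\rho$. Apply the hypothesis to the map $c\mapsto\beta_s(c+\delta\mathbf 1)$. The resulting vectors $c^a+\delta\mathbf 1$ are all assigned the same algorithm.

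By Lemma 6(i), a single $n\in\mathcal N(\theta^s)$ satisfies $(c^a+\delta\mathbf 1)\cdot n\le\rho\,\mathrm{NC}^*_{\theta^s}(c^a+\delta\mathbf 1)$ for every $a$. Taking the weighted sum gives

$$\mathrm{NC}^*_{\theta^s}\Big(\sum_a\omega_a(c^a+\delta\mathbf 1)\Big)\le\rho\sum_a\omega_a\,\mathrm{NC}^*_{\theta^s}(c^a+\delta\mathbf 1).$$

The tuples satisfying (2) form a compact set. Multiply by $\gamma_s$, and let $s\to\infty$ and then $\delta\to0$ along subsequences on which the tuples converge. The limiting tuple satisfies (2), and also the reverse inequality with $\rho$ in place of $R$. Hence $R\le\rho$. ∎

## 4. Recognizing quota polytopes

Suppose that $w=2$, and identify each edge at $x$ with its arc. The graph $G(x)$ has no isolated arm. It has no directed cycle, because some $\theta$ decreases along every arc. It also has no *shortcut*, meaning an arc $i\to j$ together with a longer directed path from $i$ to $j$. This is because an edge direction cannot be a positive combination of other edge directions at the same vertex.

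Call $G(x)$ a *star* if one arm belongs to every arc. Call it a *biclique* if the arms split into sources and sinks, and the arcs are exactly those from each source to each sink.

**Lemma 9** *(i) If $w=2$ and no two disjoint arcs of $G(x)$ form an exposed set, then $G(x)$ is a star or a biclique.*

*(ii) $P$ is a quota polytope if and only if $w=2$ and every $G(x)$ is a star or a biclique. A quota polytope is simple if and only if every $G(x)$ is a star.*

**Proof.** (i) Write $i\leadsto j$ when there is a directed path from $i$ to $j$. Take disjoint arcs $i\to j$ and $i'\to j'$, and contract each to a node. If the result were acyclic, a topological order would give a vector $h$ exposing the pair. So the result has a directed cycle. This cycle passes through both contracted nodes, since $G(x)$ has no cycle or shortcut. Therefore

$$i\leadsto j'\quad\text{and}\quad i'\leadsto j.\tag{3}$$

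We claim that both paths in (3) are single arcs. Let $i\to m$ be the first arc of the first path, and suppose that $m\ne j'$.

- If $m=j$, then $i'\leadsto j\leadsto j'$, so $i'\to j'$ is a shortcut.
- If $m=i'$, then $i\to i'\leadsto j$, so $i\to j$ is a shortcut.
- Otherwise $i\to m$ and $i'\to j'$ are disjoint. Applying (3) to them gives $i'\leadsto m\leadsto j'$, so $i'\to j'$ is a shortcut.

Each case is impossible, and the second path is symmetric. Thus disjoint arcs always *cross*: $i\to j'$ and $i'\to j$ are also arcs.

If there is no directed path of two arcs, every arm is a source or a sink. Crossing then joins each source to each sink, which gives a biclique.

Otherwise take a path $i\to m\to j$, and suppose that an arc $a\to b$ avoids $m$.

- If $a=i$, then $b\ne j$. Crossing with $m\to j$ gives the shortcut $i\to j$.
- If $b=i$, then $a\ne j$. Crossing with $m\to j$ gives $m\to i$, which closes a cycle.
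- In the remaining case, crossing with $i\to m$ gives an arc $i\to b$, which the first case excludes.

So every arc contains $m$, and $G(x)$ is a star.

(ii) At a vertex of a quota polytope, at most one share is strictly between its bounds. The feasible directions are the vectors $y$ with $\sum_iy_i=0$, $y_i\le0$ for shares at an upper bound, and $y_j\ge0$ for shares at a lower bound. If one share is strictly between its bounds, the extreme rays of this cone form a star centered at that arm. If none is, they form a biclique.

Conversely, a star or a biclique generates a cone of exactly this form. A polytope is the intersection of its vertex cones, so $P$ is then defined by bounds on individual shares.

Finally, these cones have dimension $K-1$, and a star has $K-1$ arcs. A biclique has more than $K-1$ arcs unless it is a star. ∎

## 5. Constructing families with few parameters

We construct allocation rules $n(\theta,\beta)$ separately on each open cell $\{\theta:x^*(\theta)=x\}$. Wherever a formula does not apply, we set $n=\mathbf 1$. Lemma 6(ii) turns each map $n(\cdot,\beta)$ into an algorithm $\mathtt{Alg}_\beta$.

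A rule *has ratio $R$* on a cell if each $\theta$ in the cell has a tuning rule with three properties for all $c$:

- $n(\cdot,\beta(c))$ is continuous at $\theta$;
- $n(\theta,\beta(c))$ is feasible;
- $c\cdot n(\theta,\beta(c))\le R\,\mathrm{NC}^*_\theta(c)$.

If every cell has a $k$-parameter rule with ratio $R$, then $\rho_k\le R$.

**Lemma 10** *Suppose that $w=2$, in any exponential family. The optimal allocation is unique and continuous in $c$. If some set of at most $k$ arms meets every arc of $G(x)$, then a $k$-parameter rule has ratio $1$ on the cell of $x$.*

**Proof.** Feasibility means that, for every arc,

$$D_{ij}(n_i,n_j)=\min_\mu\big[n_i\mathrm{KL}(\theta_i,\mu)+n_j\mathrm{KL}(\theta_j,\mu)\big]\ge1.$$

The minimizer is $(n_i\theta_i+n_j\theta_j)/(n_i+n_j)$. The function $D_{ij}$ is continuous in the means and counts, and vanishes if either count is zero. For positive counts, it is strictly increasing in each count. An optimum exists because $c$ is positive. At an optimum every arm lies on a tight arc, since otherwise its count could be reduced.

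Take two optima and an arc that is tight at their midpoint. The minimizing $\mu$ at the midpoint must minimize at both optima, and both must have $D_{ij}=1$. The first fact gives the same ratio $n_i/n_j$, and the second gives the same scale. The midpoint is itself optimal, so its tight arcs cover all arms. The two optima therefore coincide. Continuity in $c$ follows from uniqueness and local boundedness.

Let $S$ be a smallest set of arms meeting every arc. It omits at least one arm, and all neighbors of an arm $j\notin S$ lie in $S$. Let $\psi_j(\theta,n_S)$ be the least $n_j$ that satisfies the constraints at $j$. By strict monotonicity, $\psi_j$ is finite on an open set, where it is continuous and nonincreasing in $n_S$. Every optimum has $n_j=\psi_j(\theta,n_S)$ for all $j\notin S$.

The parameters are fractions $\beta=(\beta_i)_{i\in S}$ with sum less than one. Solve

$$\Big(1-\sum_{i\in S}\beta_i\Big)N=\sum_{j\notin S}\psi_j(\theta,N\beta)$$

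for $N$, and set $n_S=N\beta$ and $n_j=\psi_j(\theta,N\beta)$. The left side is strictly increasing in $N$, and the right side is nonincreasing. So any solution is unique and persists continuously when $\theta$ is perturbed. Tuning $\beta$ to the fractions of the optimal allocation reproduces that allocation. ∎

The constant in Theorem 1(b) comes from the next inequality. Put

$$\eta=3-2\sqrt2=(\sqrt2-1)^2>\tfrac16,\qquad f(a)=\min\big\{\tfrac34a,\ \eta(1+a)^2\big\}.$$

**Lemma 11** *For all $a,b\ge0$,*

$$\min(2ab,1)\le f(a)+f(b)\le2ab+\eta(1+a+b)^2.$$

**Proof.** Let $t=\sqrt{2ab}$, and note that $\min(t^2,1)\le t$. Up to symmetry, the lower bound has three cases, according to which branches define $f(a)$ and $f(b)$:

$$\tfrac34(a+b)\ge\tfrac32\sqrt{ab}\ge t,$$

$$\tfrac34a+\eta(1+b)^2\ge\tfrac34a+4\eta b\ge\sqrt{12\eta ab}\ge t,$$

$$\eta(1+a)^2+\eta(1+b)^2\ge2\eta\big(1+\sqrt{ab}\big)^2=\big[(2-\sqrt2)+(\sqrt2-1)t\big]^2\ge\min(t,1)^2.$$

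The last step holds because the bracket is a convex combination of $1$ and $t$.

For the upper bound, assume that $a\ge b$. If $a\ge1/4$, the right side is at least

$$\eta(1+a)^2+(2a+2\eta)b\ge\eta(1+a)^2+\tfrac34b\ge f(a)+f(b).$$

If $a<1/4$, then $s=a+b<1/2$. In this case $f(a)+f(b)\le\frac34s\le\frac16(1+s)^2\le\eta(1+s)^2$. ∎

**Lemma 12** *If outcomes are Gaussian and $G(x)$ is a biclique, a one-parameter rule has ratio $1+\eta=4-2\sqrt2$ on the cell of $x$.*

**Proof.** Index sources by $i$ and sinks by $j$. Define

$$g=\min_i\theta_i-\max_j\theta_j>0,\qquad a_i=\frac{\theta_i-\min_{i'}\theta_{i'}}{g},\qquad b_j=\frac{\max_{j'}\theta_{j'}-\theta_j}{g}.$$

Measure $v$ in units of $g^2$. The constraints (1) become $v_i+v_j\le(1+a_i+b_j)^2$. For $\beta\in(0,1)$, set

$$W_i=(1+a_i)^2+f(a_i)-\beta,\qquad W_j=(1+b_j)^2+f(b_j)-(1-\beta).$$

The rule is $v=W/(1+\eta)$, which is positive and continuous in $\theta$. It is feasible because Lemma 11 gives

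$$W_i+W_j=(1+a_i+b_j)^2-2a_ib_j+f(a_i)+f(b_j)\le(1+\eta)(1+a_i+b_j)^2.$$

To tune the rule, let $v^*$ be optimal for $c$, and put $y_i=(1+a_i)^2-v^*_i$ and $y_j=(1+b_j)^2-v^*_j$. Some source has $a_i=0$ and some sink has $b_j=0$, so feasibility makes every coordinate of $y$ positive. Feasibility also gives $y_i+y_j\ge1-2a_ib_j$. By Lemma 11,

$$y_i+y_j\ge1-\min(2a_ib_j,1)\ge1-f(a_i)-f(b_j).\tag{4}$$

Choose $\beta(c)=\min_i\,[y_i+f(a_i)]$. This is positive, and it is continuous in $c$ by Lemma 10. It is less than one, as a source with $a_i=0$ shows.

The definition of $\beta(c)$ gives $v^*_i\le W_i$ for every source. Applying (4) at the minimizing source gives $y_j+f(b_j)\ge1-\beta(c)$, that is, $v_j^*\le W_j$ for every sink. So every count is at most $1+\eta$ times its optimal value. ∎

**Lemma 13** *For Gaussian outcomes, $\rho_0\le w$. If $P$ is a segment and $w=r(k+1)$ for an integer $r$, then $\rho_k\le r$.*

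**Proof.** Let $u_i$ be the minimum of $(z\cdot\theta)^2/z_i^2$ over $z\in E(x)$ with $z_i\ne0$. It is continuous on the cell. By (1), every feasible $v$ satisfies $v\le u$, and $u/w$ is feasible. This proves the first claim.

For a segment there is one constraint, $\sum_ip_i\le1$, where $p_i=z_i^2v_i/(z\cdot\theta)^2$. The optimum $p^*$ is proportional to $(|z_i|\sqrt{c_i})_i$. Split the arms into $k+1$ groups of size $r$. The parameters are the totals of $p^*$ in the first $k$ groups, and they determine the last total. Give each arm its group's total divided by $r$. The result is feasible and is at least $p^*/r$ in every coordinate. ∎

## 6. Lower bounds and proofs of the main theorems

We use three topological facts.

- *(Borsuk–Ulam)* A continuous map from the unit sphere $S^k\subset\mathbb R^{k+1}$ to $\mathbb R^k$ agrees at some antipodal pair.
- *(Topological Tverberg; Bárány et al., 1981)* Let $q$ be prime. A continuous map to $\mathbb R^k$ from a simplex with at least $(q-1)(k+1)+1$ vertices takes a common value at $q$ points in pairwise disjoint faces.
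- *(Three paths)* Join three marked points pairwise by paths. A continuous real function on their union agrees at some marked point and at a point of the path joining the other two. To see this, take the marked point with the median value and apply the intermediate value theorem.

The next four lemmas hold in every exponential family, by Lemma 7. Any arm not mentioned in a cost vector has cost zero.

**Lemma 14** *We have $\rho_k\ge w/(k+1)$. If $w\ge k+2$, then $\rho_k\ge2$.*

**Proof.** Let $J=\{z\}$, where $z$ has $w$ nonzero coordinates, and take $z\cdot\theta=1$. By Cauchy–Schwarz, $H_{J,\theta}$ equals $H(c)=(\sum_i|z_i|\sqrt{c_i})^2$. For a probability vector $p$ on the support of $z$, put $c_i(p)=p_i^2/z_i^2$. Then $H(c(p))=1$.

Fix a prime $q$, and let $M=\lceil((q-1)(k+1)+1)/w\rceil$. We repeat vertices, a device used in the Tverberg setting by Frick and Soberón (2020). Map a simplex with $Mw$ vertices linearly onto the simplex of vectors $p$, sending $M$ vertices to each arm.

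The Tverberg theorem shows that any continuous map of $c(p)$ into $\mathbb R^k$ agrees at some $p^1,\dots,p^q$, with each arm in the support of at most $M$ of them. Hence $\sum_a(p_i^a)^2\ge(\sum_ap_i^a)^2/M$ for each $i$. Therefore

$$H\Big(\sum_ac(p^a)\Big)=\Big(\sum_i\Big(\sum_a(p^a_i)^2\Big)^{1/2}\Big)^2\ge\frac{q^2}{M}.$$

Lemma 8 gives $\rho_k\ge q/M$. Letting $q\to\infty$ proves the first claim. If $w\ge k+2$, the choice $q=2$ has $M=1$ and proves the second. ∎

**Lemma 15** *If $k+1$ disjoint arcs of some $G(x)$ form an exposed set, then $\rho_k\ge2$.*

**Proof.** Call the arcs $i_a\to j_a$ for $a=0,\dots,k$, and choose $\theta$ with gap one on each. The limit cost is $H(c)=\sum_a(\sqrt{c_{i_a}}+\sqrt{c_{j_a}})^2$. For $t\in S^k$, let $c(t)$ charge $\max(t_a,0)^2$ to arm $i_a$ and $\max(-t_a,0)^2$ to arm $j_a$. Then $H(c(t))=1$ and $H(c(t)+c(-t))=4$. The Borsuk–Ulam theorem and Lemma 8 give the result. ∎

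Suppose that $G(x)$ has no directed path of two arcs. Then the arcs within any set of arms form an exposed set. Indeed, take $h=0$ on those arms, $h=1$ on the other sources, and $h=-1$ on the other sinks. The next two lemmas use this fact.

**Lemma 16** *If some $G(x)$ is a biclique with at least two sources and two sinks, then $\rho_1\ge4-2\sqrt2$.*

**Proof.** Expose the arcs from sources $1,2$ to sinks $3,4$. Take

$$(\theta_1,\theta_2,\theta_3,\theta_4)=\big(1+\tfrac1{\sqrt2},\ 1,\ 0,\ -\tfrac1{\sqrt2}\big),\qquad L=3+2\sqrt2.$$

The constraints are

$$v_2+v_3\le1,\qquad v_1+v_3\le L/2,\qquad v_2+v_4\le L/2,$$

together with $v_1+v_4\le L$, which they imply. Let $\mathbf e_i$ denote the unit vectors. Mark the cost vectors

$$A=\mathbf e_2,\qquad B=\mathbf e_3,\qquad F=\tfrac L4(\mathbf e_1+\mathbf e_4),$$

and join them as follows.

- Join $A$ to $B$ by the curve $p^2\mathbf e_2+(1-p)^2\mathbf e_3$, for $p\in[0,1]$.
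- Join $A$ to $F$ by two segments through $\frac L2\mathbf e_1$.
- Join $B$ to $F$ by two segments through $\frac L2\mathbf e_4$.

The limit cost $H$ equals one on these paths. On the first path, this follows from Cauchy–Schwarz. On the second, $v_1\le L/2$, $v_2\le1$ and $v_4\le L/2$ give $H\ge1$. Equality is approached on its two segments as $v$ tends to $(L/2,1,0,0)$ and to $(L/2,0,0,L/2)$, respectively. The third path is symmetric.

Consider a marked point and a point of the opposite path. We claim that they can be labeled $c$ and $c'$ so that every feasible $n=1/v$ satisfies, for some $X\in(0,1]$,

$$c\cdot n\ge\frac1X\qquad\text{and}\qquad c'\cdot n\ge\frac L{L-X}.\tag{5}$$

If the marked point is $F$, take $c'=F$ and $X=v_2+v_3$. Cauchy–Schwarz gives $c\cdot n\ge1/X$. It also gives $F\cdot n\ge L/(v_1+v_4)\ge L/(L-X)$.

If the marked point is $B$, take $c=B$ and $X=v_3$. The costs of $n$ under $A$, $\frac L2\mathbf e_1$ and $F$ are at least

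$$\frac1{1-X},\qquad\frac{L}{L-2X},\qquad\frac L{L-X},$$

respectively. Each is at least $L/(L-X)$, and this bound extends to the segments by linearity. The case of $A$ is symmetric, so the claim holds.

By (5) and Cauchy–Schwarz,

$$H(c+Lc')\ge\inf_{0<X<L}\Big(\frac1X+\frac{L^2}{L-X}\Big)=\frac{(1+L)^2}{L}.$$

Apply the three-paths fact and Lemma 8 with weights $(1,L)$. This gives $\rho_1\ge(1+L)/L=4-2\sqrt2$. ∎

**Lemma 17** *If some $G(x)$ has $k+1$ disjoint arcs and no directed path of two arcs, then $\rho_k>1$.*

**Proof.** Call the disjoint arcs $i_a\to j_a$ for $a=0,\dots,k$, and expose all arcs among their endpoints. Put $L=4k+2$, $\theta_{i_a}=L+a$ and $\theta_{j_a}=a$. For $t\in S^k$, define

$$v_{i_a}(t)=\tfrac12L^2+2La+\tfrac14t_a,\qquad v_{j_a}(t)=\tfrac12L^2-2La-\tfrac14t_a.$$

These numbers are positive, and

$$(\theta_{i_a}-\theta_{j_b})^2-v_{i_a}(t)-v_{j_b}(t)=(a-b)^2-\tfrac14(t_a-t_b)\ge0.$$

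So $v(t)$ is feasible, and it is tight on each arc $i_a\to j_a$.

Let $c_i(t)=v_i(t)^2$ on these $2k+2$ arms. Cauchy–Schwarz on each tight arc shows that $v(t)$ is the unique optimum for $c(t)$ in these coordinates. The infimum for $c(t)+c(-t)$ is attained, and $v(t)\ne v(-t)$. Hence

$$H\big(c(t)+c(-t)\big)>H(c(t))+H(c(-t)).$$

By compactness, the ratio of the two sides has a minimum $R>1$ on $S^k$. The Borsuk–Ulam theorem and Lemma 8 give $\rho_k\ge R$. ∎

**Proof of Theorem 1.** In case (a), every comparison graph is a star by Lemma 9. Lemma 10 applies with $k=1$.

In case (b), every comparison graph is a star or a biclique, and some biclique is not a star. Lemmas 10 and 12 give the upper bound. Lemma 16 gives the lower bound.

In case (c), if $w\ge3$, then Lemma 14 gives $\rho_1\ge2$. If $w=2$, Lemma 9 provides an exposed pair of disjoint arcs. Lemma 15 then gives $\rho_1\ge2$, and Lemma 13 gives the matching Gaussian upper bound. ∎

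**Proof of Theorem 2.** Combine Lemmas 13 and 14 with the inequality $\rho_k\le\rho_0$. ∎

**Proof of Theorem 3.** Each $G(x)$ is bipartite. By König's theorem, some set of at most $\nu$ arms meets all its arcs. So Lemma 10 gives $\rho_k=1$ for $k\ge\nu$.

For $k<\nu$, choose a graph with $k+1$ disjoint arcs. If it has no directed path of two arcs, Lemma 17 gives $\rho_k>1$. If it is a forest, its edge directions are linearly independent, so every set of arcs is exposed. Lemma 15 then gives $\rho_k\ge2$.

For a simple polytope every $G(x)$ is a forest, and Lemma 13 supplies the Gaussian upper bound. ∎

**Proof of Proposition 4.** For a star with center $m$, every optimum has $v_j=(\theta_j-\theta_m)^2-v_m$ for $j\ne m$. These equations define a smooth curve.

Otherwise, as in the proof of Theorem 1, there is an exposed set $J$ of one of three kinds. It is an edge with at least three nonzero coordinates, a pair of disjoint arcs, or the four arcs of Lemma 16. With $\theta$ as in the corresponding lemma, consider the positive solutions of, respectively,

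$$\sum_iz_i^2v_i=1;\qquad v_1+v_2=v_3+v_4=1;\qquad v_1+v_3=v_2+v_4=L/2,\ \ v_2+v_3<1.$$

Each solution set contains a compact two-dimensional piece. On that piece, every arm involved in $J$ lies in a tight constraint.

Give all other arms $v_i=1$. For large $s$, the whole piece is feasible at $\theta+sh$. At each of its points, raise the other coordinates one at a time until every arm lies in a tight constraint.

Let $\alpha>0$ be the sum of the coefficient vectors of the tight constraints. The resulting point satisfies the first-order conditions of the convex problem with costs $c_i=\alpha_iv_i^2$, so it is optimal. Thus a locally Lipschitz map sends the set of optimal allocations onto a set containing the two-dimensional piece. ∎

## 7. Linear models

**Proof of Theorem 5.** If $V=\mathbb R^K$, Theorem 1(a) applies. Suppose that $V\ne\mathbb R^K$.

*A limit cost.* Some $\gamma\in V^\perp$ has $\gamma_i\ne0$ for an arm $i$ whose feature is a vertex of the convex hull of the features. If all features are vertices, any nonzero $\gamma\in V^\perp$ will do. Otherwise, write a feature that is not a vertex as a convex combination of vertices.

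Let $\phi_j$ be a vertex adjacent to $\phi_i$. Put $z^0=\mathbf e_i-\mathbf e_j$ and $Z=z^0+V^\perp$. Choose $\theta\in V$ with $\theta_i-\theta_j=1$. Choose $h\in V$ whose largest coordinates are exactly the arms with features on the edge $[\phi_i,\phi_j]$.

At an instance where arm $i$ is best, least-squares duality shows that a positive $n$ is feasible if and only if the following holds for every $m\ne i$. The minimum of $\sum_lz_l^2/n_l$ over $z\in\mathbf e_i-\mathbf e_m+V^\perp$ is at most the squared gap of arm $m$.

At $\theta+sh$, all arms on the edge give the same constraint as arm $j$. The other gaps tend to infinity with $s$. So the following function is a limit cost:

$$H(c)=\inf\Big\{c\cdot n:\ \sum_l\frac{z_l^2}{n_l}\le1\text{ for some }z\in Z\Big\}=\inf_{z\in Z}\Big(\sum_l|z_l|\sqrt{c_l}\Big)^2.\tag{6}$$

Here $0/0=0$. The second equality, due to Elfving (1952), follows from Cauchy–Schwarz. For positive $c$ both infima are attained, and each optimal $n$ is proportional to $(|z_l|/\sqrt{c_l})_l$ for some minimizing $z$.

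Call $z\in Z$ *basic* if no nonzero vector of $V^\perp$ is supported within the support of $z$. For such a $z$, the coordinates outside its support define a norm on $V^\perp$. Hence $z$ is the unique minimizer in (6) when costs on its support are bounded and all other costs are large enough. The vector $z^0$ is basic, because vectors in $V^\perp$ sum to zero and $\phi_i\ne\phi_j$.

*One parameter does not suffice.* Let $c(r,s)$ charge $r^2$ to arm $i$, one to arm $j$, and $s^2$ to every other arm. Choose $0<r_1<r_2<r_3$ with $r_2\gamma_i\ne\gamma_j$.

For a large $s_1$, the vector $z^0$ is the unique minimizer at each of the three marked points $c(r_a,s_1)$. Each marked point then has a unique optimal allocation, supported on $\{i,j\}$. This allocation can be optimal for $c(r,s)$ only if $r=r_a$ and $z^0$ is a minimizer there.

For a small $s_0>0$, the vector $z^0$ is not a minimizer at $c(r_2,s_0)$. Indeed, for small $|t|$, moving to $z^0+t\gamma$ changes the sum in (6) by

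$$t(r_2\gamma_i-\gamma_j)+s_0|t|\sum_{l\ne i,j}|\gamma_l|,$$

which is negative for one sign of $t$.

The marked points cut the boundary of the rectangle $[r_1,r_3]\times[s_0,s_1]$ into three paths. By the last two paragraphs, no marked point $c$ shares an optimal allocation with a point $c'$ of the opposite path. So $H(c+c')>H(c)+H(c')$ on this compact set of pairs. The three-paths fact and Lemma 8 give $\rho_1>1$.

*General position.* Choose a set $S$ of $d$ arms that contains $j$ but not $i$, and write $\phi_i=\sum_{l\in S}\alpha_l\phi_l$. Every $d$ features are independent, so all $\alpha_l$ are nonzero. Therefore $z=\alpha-\mathbf e_j$ is a basic element of $Z$ with at least $d-1$ nonzero coordinates.

On the support of $z$, use the costs $c(p)$ of Lemma 14. Charge every other arm the same large constant. Then $z$ minimizes (6) for all these cost vectors and all their sums, so $H(c)=(\sum_l|z_l|\sqrt{c_l})^2$ there. The proof of Lemma 14 now gives $\rho_k\ge(d-1)/(k+1)$. ∎

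## References

Imre Bárány, Senya B. Shlosman, and András Szűcs. On a topological generalization of a theorem of Tverberg. *Journal of the London Mathematical Society*, 23(1):158–164, 1981.

Hock Peng Chan and Tze Leung Lai. Sequential generalized likelihood ratios and adaptive treatment allocation for optimal sequential selection. *Sequential Analysis*, 25(2):179–201, 2006.

Shouyuan Chen, Tian Lin, Irwin King, Michael R. Lyu, and Wei Chen. Combinatorial pure exploration of multi-armed bandits. In *Advances in Neural Information Processing Systems*, 2014.

Herman Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3):755–770, 1959.

Ronald A. DeVore, Ralph Howard, and Charles Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.

Gustav Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23(2):255–262, 1952.

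Florian Frick and Pablo Soberón. The topological Tverberg problem beyond prime powers. arXiv preprint, 2020.

Aurélien Garivier and Emilie Kaufmann. Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*, pages 998–1027, 2016.

Israel M. Gelfand, R. Mark Goresky, Robert D. MacPherson, and Vera V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics*, 63(3):301–316, 1987.

Motti Goldberger and Nils Rudi. A simple and general approach to top-$k$ selection. arXiv:2610.26407, 2026.

Kellen Kanarios, Qining Zhang, and Lei Ying. Cost aware best arm identification. In *Reinforcement Learning Conference*, 2024.

Emilie Kaufmann, Olivier Cappé, and Aurélien Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

Jack Kiefer and Jerome Sacks. Asymptotically optimum sequential inference and design. *Annals of Mathematical Statistics*, 34(3):705–750, 1963.

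Tze Leung Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

Alexander Postnikov, Victor Reiner, and Lauren Williams. Faces of generalized permutohedra. *Documenta Mathematica*, 13:207–273, 2008.

Chao Qin and Daniel Russo. Generalized objectives in adaptive experiments: The frontier between regret and speed. Extended abstract.

Chao Qin and Daniel Russo. Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592, 2024.

Chao Qin and Wei You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Daniel Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 68(6):1625–1647, 2020.

Larry Wasserman, Aaditya Ramdas, and Sivaraman Balakrishnan. Universal inference. *Proceedings of the National Academy of Sciences*, 117(29):16880–16890, 2020.

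Wei You, Chao Qin, Zihao Wang, and Shuoguang Yang. Information-directed selection for top-two algorithms. In *Conference on Learning Theory*, 2023.
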